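# A Short Convergence Proof for Asymptotic Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** ATD(λ) is an approximation of TD(λ), due to Garcia and Serre, whose cost per transition does not depend on the number of states. We give in this paper an elementary proof that it converges with probability 1, under the original assumptions and in particular for non-monotone stepsizes. The proof follows the expected logarithm of the error, and so never has to show beforehand that the iterates are bounded. It uses no stochastic approximation theorem, martingale convergence theorem, Poisson equation or differential equation. We then deduce the convergence of the ATD algorithm.

## 1 INTRODUCTION

The TD(λ) algorithm [16] learns the value function of a policy from an observed trajectory, but for λ > 0 it may modify every state after each transition. Garcia and Serre [7] removed this cost by replacing the eligibility trace with an asymptotic average. Their main theorem [7, Proposition 2] states that the resulting algorithm, ATD(λ), converges with probability 1 and needs a constant number of updates per transition.

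Their proof of convergence is a sketch that appeals to a general theorem of Bertsekas and Tsitsiklis [3, Proposition 4.8]. That theorem deals with two difficulties: successive states are dependent, and the noise grows with the iterates, which are not known to be bounded. Other treatments of the same difficulties rely on time blocks [18], limiting differential equations [12] or corrected Lyapunov functions [10, 13].

In this paper we avoid the second difficulty by taking a logarithm. If $x_n$ is the error, the increments of $\log(1+\|x_n\|^2)$ are controlled by a normalized error, which is automatically bounded and moves slowly. The first difficulty then reduces to a telescoping sum. After recalling the algorithm (section 2), we prove the theorem (section 3) and derive from it the corresponding result for ATD [7, Proposition 3] (section 4). We finally compare the argument with earlier ones and give the origin of its ingredients (section 5).

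## 2 TEMPORAL DIFFERENCE LEARNING AND ATD(λ)

A policy $\pi$ in a finite Markov Decision Process defines a Markov chain $s_0\to s_1\to\cdots$ on the state space $S$, with transition matrix $P$ and rewards $r_n=r(s_n,\pi(s_n),s_{n+1})$. Let $R(s)=\sum_{s'}P_{s,s'}\,r(s,\pi(s),s')$. For a discount factor $0\le\gamma<1$, the value function $V^\pi=\sum_{k\ge0}\gamma^kP^kR$ satisfies

$$V^\pi=R+\gamma PV^\pi. \tag{1}$$

As in [7], the chain is irreducible and aperiodic, with invariant distribution $\mu>0$. The only result we quote is the convergence theorem for such chains [11, Theorem 4.9]: there are $K<\infty$ and $0<\theta<1$ such that

$$\forall s\in S,\ \forall n\ge0\qquad \sum_{s'}\big|(P^n)_{s,s'}-\mu(s')\big|\le K\theta^n. \tag{2}$$

We write $x\cdot x'=\sum_s x(s)x'(s)$, and we denote by $\mathbf 1_s$ the indicator vector of the state $s$.

Temporal difference algorithms correct an estimate $V_n$ of $V^\pi$ by means of the term

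$$d_n=r_n+\gamma V_n(s_{n+1})-V_n(s_n).$$

TD(λ), where $0\le\gamma\lambda<1$, distributes this correction according to the trace $\mathbf 1_{s_n}+\sum_{k=1}^n(\gamma\lambda)^k\mathbf 1_{s_{n-k}}$. By (2), the expectation of the last sum tends to $\chi\mu$, with $\chi=\frac{\gamma\lambda}{1-\gamma\lambda}\ge0$. ATD(λ) uses this limit in place of the sum:

$$V_{n+1}=V_n+\alpha_n d_n\,A(\mathbf 1_{s_n}+\chi\mu). \tag{3}$$

Here the stepsize at state $s$ is the deterministic number $\alpha_n\alpha(s)$, and $A$ is the diagonal matrix of the $\alpha(s)$. This is the rule (4) of [7].

The initial values $s_0$ and $V_0$ are arbitrary and fixed. Thus $V_n$ is a function of $s_0,\dots,s_n$ and takes finitely many values.

## 3 CONVERGENCE OF THE ATD(λ) ALGORITHM

This section contains the whole proof. We first treat the dependence between states, and then apply the result to the normalized error.

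### 3.1 Averaging a slowly varying function

The following proposition allows us to replace the current state by the distribution $\mu$ inside an expectation.

**Proposition 1** *(averaging)*
*Let $\alpha_n>0$ with $\sum_n\alpha_n^2<\infty$. Let $f_n\in\mathbb R^S$ be determined by $s_0,\dots,s_n$, with $\|f_0\|_\infty\le C$ and $\|f_{n+1}-f_n\|_\infty\le C\alpha_n$ for a constant $C$. Then*

$$\sum_n\alpha_n\,\big|E[f_n(s_n)-\mu\cdot f_n]\big|<\infty.$$

**Proof:** Put $f_{-1}=0$, $\alpha_{-1}=1$ and $g_k=f_k-f_{k-1}$. For $0\le k\le n$, conditioning on $s_0,\dots,s_k$ fixes $g_k$, so the Markov property and (2) give

$$\big|E[g_k(s_n)-\mu\cdot g_k]\big|\le CK\,\theta^{n-k}\alpha_{k-1}.$$

Since $f_n=g_0+\dots+g_n$, the series is at most $CK\sum_{n\ge0}\sum_{k=0}^n\theta^{n-k}\alpha_n\alpha_{k-1}$. This is finite because $2\alpha_n\alpha_{k-1}\le\alpha_n^2+\alpha_{k-1}^2$. □

### 3.2 Convergence with probability 1

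We can now prove the theorem of Garcia and Serre.

**Proposition 2** *(ATD(λ))*
*Let $\alpha_n>0$ and $\alpha(s)>0$, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. Then*

*(i) $V_n\to V^\pi$ with probability 1;*

*(ii) $V_n=W_n+\chi\rho_nA\mu$ for all $n$, where $(W_0,\rho_0)$ is any pair satisfying this relation at $n=0$, and*

$$W_{n+1}=W_n+\alpha_n\alpha(s_n)d_n\mathbf 1_{s_n},\qquad \rho_{n+1}=\rho_n+\alpha_nd_n.$$

*The term $d_n$ can thus be computed as*

$$d_n=r_n+\gamma W_n(s_{n+1})-W_n(s_n)+\chi\rho_n\big(\gamma\alpha(s_{n+1})\mu(s_{n+1})-\alpha(s_n)\mu(s_n)\big).$$

**Proof:** (i) We use the norm $\|x\|^2=x\cdot A^{-1}x$ and define

$$x_n=V_n-V^\pi,\qquad m_n=\sqrt{1+\|x_n\|^2},\qquad y_n=x_n/m_n,$$

so that $\|y_n\|<1$. The constants in $O(\cdot)$ depend neither on $n$ nor on the trajectory.

*The normalized error moves slowly.* Since $S$ is finite, $d_n=O(m_n)$, and (3) gives $\|x_{n+1}-x_n\|=O(\alpha_nm_n)$. We also have $|m_{n+1}-m_n|\le\|x_{n+1}-x_n\|$. Therefore

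$$\|y_{n+1}-y_n\|=\frac{\|(x_{n+1}-x_n)-(m_{n+1}-m_n)y_{n+1}\|}{m_n}=O(\alpha_n). \tag{4}$$

*It is small on average.* From $\log t\le\frac12(t^2-1)$ and (3),

$$\log\frac{m_{n+1}}{m_n}\le\frac{\|x_{n+1}\|^2-\|x_n\|^2}{2m_n^2}=\alpha_n\,\frac{d_n}{m_n}\,\big(y_n(s_n)+\chi\,\mu\cdot y_n\big)+O(\alpha_n^2).$$

By (1), the expectation of $d_n/m_n$ given $s_0,\dots,s_n$ is $-(y_n-\gamma Py_n)(s_n)$. Hence

$$\alpha_nE[f_n(s_n)]\le E[\log m_n]-E[\log m_{n+1}]+O(\alpha_n^2), \tag{5}$$

where

$$f_n(s)=\big(y_n(s)+\chi\,\mu\cdot y_n\big)\,(y_n-\gamma Py_n)(s).$$

The invariance of $\mu$ and the inequality $ab\le\frac12(a^2+b^2)$ give

$$\begin{aligned}\mu\cdot f_n&=\sum_s\mu(s)y_n(s)^2-\gamma\sum_{s,s'}\mu(s)P_{s,s'}\,y_n(s)y_n(s')+\chi(1-\gamma)(\mu\cdot y_n)^2\\&\ge(1-\gamma)\sum_s\mu(s)y_n(s)^2\ \ge\ c\,\|y_n\|^2,\end{aligned} \tag{6}$$

with $c=(1-\gamma)\min_s\alpha(s)\mu(s)>0$.

For each $s$, $f_n(s)$ is a fixed quadratic form in $y_n$, and a quadratic form is bounded and Lipschitz on the unit ball. By (4), Proposition 1 applies to $f_n$. Using in turn (6), Proposition 1, and (5) with $\log m_N\ge0$, we obtain, uniformly in $N$,

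$$c\sum_{n<N}\alpha_nE\|y_n\|^2\ \le\ \sum_{n<N}\alpha_nE[f_n(s_n)]+O(1)\ \le\ \log m_0+O(1). \tag{7}$$

*Hence it tends to zero.* Let $u_n=\|y_n\|^2$. By (7), the sum $\sum_n\alpha_nu_n$ has finite expectation, so it is finite with probability 1. Consider a trajectory on which it is finite. By (4), $u_{n+1}-u_n=O(\alpha_n)$, so

$$u_{n+1}^2-u_n^2=2u_n(u_{n+1}-u_n)+(u_{n+1}-u_n)^2=O(\alpha_nu_n+\alpha_n^2)$$

is absolutely summable. Thus $u_n^2$ converges, and so does $u_n$. The limit is 0, because $\sum_n\alpha_nu_n<\infty$ and $\sum_n\alpha_n=\infty$. Finally $\|x_n\|^2=u_n/(1-u_n)\to0$.

(ii) The increment of $W_n+\chi\rho_nA\mu$ is $\alpha_nd_nA(\mathbf 1_{s_n}+\chi\mu)$, which is that of $V_n$. The two sequences start from the same vector, so they coincide. Substitution in the definition of $d_n$ gives the last formula. □

Note that no relation between $\alpha_n$ and $\alpha_{n+1}$ has been used. The parameter λ enters only through $\chi\ge0$, so the values $1<\lambda<1/\gamma$, which are also allowed in [7], are covered.

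## 4 ATD: CONVERGENCE TO THE AVERAGE GAIN

The ATD algorithm corresponds to $\lambda=1$, $\alpha(s)=1/\mu(s)$ and harmonic stepsizes, which we write $\alpha_n=1/(n+1)$ since time starts at 0. In [7], the limits of $W_n$ and $\rho_n$ come from a second stochastic approximation argument. They can instead be read off the limit of $V_n$. Let $e$ be the vector whose components all equal 1.

**Proposition 3** *(ATD)*

*(i) For ATD, $V_n=W_n+\frac{\gamma}{1-\gamma}\rho_ne$, with*

$$W_{n+1}=W_n+\frac{\alpha_nd_n}{\mu(s_n)}\mathbf 1_{s_n},\qquad\rho_{n+1}=\rho_n+\alpha_nd_n,$$

$$d_n=r_n-\gamma\rho_n+\gamma W_n(s_{n+1})-W_n(s_n).$$

*(ii) Let $\rho_0=\mu\cdot W_0$, as is the case for the zero initialization of [7]. Then $(W_n,\rho_n)\to(W^\pi,\rho^\pi)$ with probability 1, where*

$$\rho^\pi=\lim_{n\to\infty}E\Big[\frac1n\sum_{p=0}^{n-1}r_p\Big]\qquad\text{and}\qquad V^\pi=W^\pi+\frac{\gamma}{1-\gamma}\rho^\pi e.$$

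**Proof:** (i) This is Proposition 2 (ii) with $A\mu=e$ and $\chi=\frac\gamma{1-\gamma}$.

(ii) As observed in [7], $\rho_n$ and $\mu\cdot W_n$ have the same increment $\alpha_nd_n$, so they remain equal. By (i), this means that $\rho_n=(1-\gamma)\,\mu\cdot V_n$. Proposition 2 and (1) then give, with probability 1,

$$\rho_n\to(1-\gamma)\,\mu\cdot V^\pi=\mu\cdot R.$$

By (2), $E[r_p]=(P^pR)(s_0)\to\mu\cdot R$, so this limit is $\rho^\pi$. The limit of $W_n=V_n-\frac\gamma{1-\gamma}\rho_ne$ follows. □

## 5 COMPARISON WITH EARLIER PROOFS

The other routes we know to Proposition 2 (i) start from an inequality like (6) and pass it to a general convergence theorem. They should therefore be compared with section 3 together with the proof of that theorem.

*Time blocks.* The theorem used in [7] is proved in [3] by grouping the iterations into blocks. Each block is split into a mean term, a martingale difference and a remainder, and a supermartingale convergence theorem concludes. Zhang [18] chose a refined form of this method for a machine-checked proof for linear TD. With Markovian samples, that proof covers $\alpha_n=(n+2)^{-\nu}$ for $2/3<\nu<1$.

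*Differential equations.* Liu, Chen and Zhang [12] first prove that the iterates are bounded, by rescaling and compactness, and then compare them with the solutions of a differential equation. They assume decreasing stepsizes with $\alpha_n-\alpha_{n+1}=O(\alpha_n^2)$. This is the route taken in [5] for differential TD, an average-reward relative of ATD.

*Correction terms.* The dependence between states can be removed with the Poisson equation [2], or with a correction added to the Lyapunov function [10, 13]. The latter approach is the closest to ours. It requires constructing the correction, controlling it by the unbounded Lyapunov function, and applying a convergence theorem for almost supermartingales. Proposition 1 does the work of this correction, but concerns only expectations of bounded variables.

*Pathwise and mean-square arguments.* Deterministic results for linear iterations, such as [9], reduce convergence to a strong law for the coefficients, which must be proved separately. Finite-time analyses condition on the state one mixing time earlier, and control the iterates by a projection [4], by drift estimates [15] or by an induction [14]. Their conclusions are moment bounds rather than convergence with probability 1.

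The proof of section 3 has no blocks, correction term, boundedness lemma or recursive inequality to solve, and its estimates hold from $n=0$. From probability theory it uses only (2), the Markov property, and the fact that a nonnegative series with finite expectation is finite with probability 1.

Its ingredients, taken separately, are classical. Inequality (6) for $\chi=0$ is the standard one of Tsitsiklis and Van Roy [17], and the additional rank-one term appears in the mean matrix computed in [7]. Expressing the growth of a logarithmic norm through a normalized vector is the device of Khasminskii for linear stochastic systems [8]. Proposition 1 is a variant of the conditioning argument of [4, 15], in which each increment is given its own delay. The last step of Proposition 2 (i) is a case of a lemma of Alber, Iusem and Solodov [1], familiar in the analysis of stochastic gradient methods. This way of passing from second moments to almost sure limits goes back at least to Davenport, Erdős and LeVeque [6]. Our contribution is the combination, which we have not seen elsewhere: after normalization, the single estimate (4) serves both to average the noise and to obtain convergence on each trajectory.

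## 6 CONCLUSION

In this paper we have proved the convergence of ATD(λ) and of ATD under the assumptions of Garcia and Serre, using only the geometric convergence of a finite Markov chain. The normalized error moves slowly, the logarithm shows that it is small on average, and these two facts force it to zero.

Like the propositions of [7], our statements concern the algorithms defined with the exact distribution $\mu$. The implementation that estimates $\mu$ from visit counts has random stepsizes and is not treated here. It would be interesting to find an equally short proof for that version.
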